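\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{GS}}

\title{A short proof of the weak convergence rate\\ of the recursive Bernstein density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\emph{We give a short, self-contained proof of the theorem of Slaoui and Jmaei on the weak pointwise convergence rate of their recursive Bernstein density estimator. The ratio of two consecutive Bernstein weights shows that the rescaled kernel has a Gaussian limit and a Gaussian envelope. The moments of one update then follow by dominated convergence, and one contraction inequality gives both parts of the theorem together. The argument also covers the large orders for which the moment bound in the original proof is too weak.}
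\end{abstract}

\section{Introduction}

Bernstein polynomials have been used to estimate densities with bounded support since the work of \cite{Vit75}. An additive correction that lowers the bias from order $m^{-1}$ to order $m^{-2}$ was studied by \cite{Leb10}, and \cite{Oui21} surveys the subject. \cite{Sla19} combined Leblanc's correction with the algorithm of \cite{Rob51} to obtain an estimator that is updated one observation at a time.

To define it, let $X_1,X_2,\ldots$ be independent with a common density $f$ on $[0,1]$, and fix $x\in(0,1)$. Write $b_k(m,x)=\binom{m}{k}x^k(1-x)^{m-k}$. For an integer $m\ge1$, let $K_m$ be the probability density that vanishes outside $(0,1]$ and satisfies
\[
K_m(y)=m\,b_k(m-1,x)\qquad\text{for }\frac km<y\le\frac{k+1}m,\quad k=0,\ldots,m-1.
\]
For even $m$, put $L_m=2K_m-K_{m/2}$. Given stepsizes $(\gamma_n)$, even orders $(M_n)$ and any starting value $f_0(x)\in\R$, the estimator is
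\begin{equation}\label{eq:rec}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n(x),\qquad Z_n(x)=L_{M_n}(X_n).
\end{equation}

Theorem 1 of \cite{Sla19} identifies the limit law of $f_n(x)-f(x)$ after normalization. Their proof, the only one we know of, takes the mean and variance of $Z_n(x)$ from \citet[Theorem 6]{Leb10} and expands \eqref{eq:rec} as a weighted sum. It then applies a summation lemma of \cite{Mok09} separately to the bias, the variance and a higher moment, distinguishing several ranges of the parameters, and concludes by Lyapunov's theorem.

Our aim is to prove the theorem without any of these results. We first show that $K_m$, on the scale $m^{-1/2}$, tends to a Gaussian density under a Gaussian envelope. This one fact gives the size of $Z_n(x)$, its second moment and the remainder in its bias. We then normalize \eqref{eq:rec} without solving it, and check that each step contracts the distance to the limit law, up to a negligible error. Beyond calculus and the first three binomial moments, we use only dominated convergence and L\'evy's continuity theorem.

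The ingredients have classical origins. Comparing binomial weights with the central one through consecutive ratios is a standard route to the de Moivre--Laplace theorem \citep[Chapter VII]{Fel68}. Local limit theorems were applied to nonrecursive estimators of Bernstein type by \cite{Gaw81}; see also \cite{Oui21}. The description of $K_m$ through a binomial plus a uniform variable is used for the first-order bias in, for instance, \cite{Fat26}. The contraction of characteristic functions is the method of \cite{Fab68}, presented for general stepsizes by \cite{Ren11}, and its last step is a case of the lemma of \cite{Chu54}. We shorten that method by comparing directly with the limit law, which is allowed to have a nonzero mean and a zero variance. What is new here is the reduction of the whole theorem to these two short arguments.

Section~\ref{sec:ass} fixes the assumptions and notations, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

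\section{Assumptions and Notations}\label{sec:ass}

\begin{defi}
A deterministic positive sequence $(v_n)_{n\ge1}$ belongs to $\GS(\beta)$ if $n(1-v_{n-1}/v_n)\to\beta$.
\end{defi}

This class goes back to \cite{Gal73}. The condition is equivalent to $\log(v_n/v_{n-1})=(\beta+o(1))/n$. Hence indices add under products and scale under powers, and $(v_n)\in\GS(\beta)$ implies
\begin{equation}\label{eq:gs}
\frac{v_n}{v_{n-1}}=1+\frac{\beta+o(1)}n,\qquad v_n=n^{\beta+o(1)}.
\end{equation}

We work under the assumptions of \cite{Sla19}:
\begin{description}
\item[$(A1)$] $f\in C^4([0,1])$.
\item[$(A2)$] $(\gamma_n)\in\GS(-\alpha)$ with $\alpha\in(\frac12,1]$.
\item[$(A3)$] $(m_n)\in\GS(a)$ with $a\in(0,1)$, and the $M_n$ are positive even integers with $M_n/m_n\to1$.
\item[$(A4)$] $\lim_{n\to\infty}n\gamma_n\in(\rho,\infty]$, where $\rho=\min\left(2a,(2\alpha-a)/4\right)$.
\end{description}
\begin{itemize}
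\item \cite{Sla19} write $m_n$ for both sequences in $(A3)$. Some rounding is implicit there, since \eqref{eq:gs} gives $0<m_n-m_{n-1}<1$ for large $n$. We allow any rounding to even integers, such as $M_n=2\lceil m_n/2\rceil$.
\item We allow an infinite limit in $(A4)$, so that stepsizes with $\alpha<1$ are covered.
\end{itemize}

Our notations are
\begin{gather*}
\sigma^2=x(1-x),\qquad \psi(x)=(4\pi\sigma^2)^{-1/2},\qquad \xi=\lim_{n\to\infty}(n\gamma_n)^{-1},\\
C_3=\frac1{\sqrt2}+4\left(1-\sqrt{\frac23}\right),\qquad
\Delta_1(x)=\frac12\left[(1-2x)f'(x)+\sigma^2f''(x)\right],\\
\Delta_2(x)=\frac16(1-6\sigma^2)f''(x)+\frac5{12}\sigma^2(1-2x)f^{(3)}(x)+\frac18\sigma^4f^{(4)}(x).
\end{gather*}
The normal law with mean $\mu$ and variance $v\ge0$ is $\mathcal N(\mu,v)$, a point mass when $v=0$. The density of $\mathcal N(0,k\sigma^2)$ is $\varphi_k$. Functions on $[0,1]$ are extended by zero to $\R$, and constants may depend on $x$.

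\section{Main results}\label{sec:main}

\subsection{The Bernstein kernel}

Our first proposition describes the rescaled probability density
\[
g_m(u)=m^{-1/2}K_m\left(x+m^{-1/2}u\right),\qquad u\in\R.
\]

\begin{prop}\label{prop:1}
For every $u\in\R$, $g_m(u)\to\varphi_1(u)$ as $m\to\infty$. Moreover, there is a constant $C$ such that $g_m(u)\le Ce^{-2u^2}$ for all $m$ and $u$.
\end{prop}

From it we deduce all that is needed about one update. The expansions \eqref{eq:second} and \eqref{eq:mean} are due to \cite{Leb10}; we prove them in full.

\begin{prop}\label{prop:2}
Under $(A1)$, as $m\to\infty$ through even integers,
\begin{align}
\sup_y|L_m(y)|&=O\big(m^{1/2}\big),\label{eq:sup}\\
\E\left[L_m(X_1)^2\right]&=\left(C_3f(x)\psi(x)+o(1)\right)m^{1/2},\label{eq:second}\\
\E\left[L_m(X_1)\right]-f(x)&=\left(-2\Delta_2(x)+o(1)\right)m^{-2}.\label{eq:mean}
\end{align}
\end{prop}

\subsection{The recursive estimator $f_n$}

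We can now state the theorem of \cite{Sla19}.

\begin{theor}[Weak pointwise convergence rate]\label{theo:1}
Assume $(A1)$--$(A4)$, and let $x\in(0,1)$.
\begin{enumerate}
\item If $\gamma_n^{-1/2}m_n^{-9/4}\to c\in[0,\infty)$, then
\[
\gamma_n^{-1/2}m_n^{-1/4}\left(f_n(x)-f(x)\right)\stackrel{\mathcal D}{\longrightarrow}
\mathcal N\left(-\frac{2c}{1-2a\xi}\Delta_2(x),\ \frac{2}{4-(2\alpha-a)\xi}C_3f(x)\psi(x)\right),
\]
where the mean is read as $0$ when $c=0$.
\item If $\gamma_n^{-1/2}m_n^{-9/4}\to\infty$, then
\[
m_n^2\left(f_n(x)-f(x)\right)\stackrel{\mathbb P}{\longrightarrow}-\frac2{1-2a\xi}\Delta_2(x).
\]
\end{enumerate}
\end{theor}

\begin{rem}
In the arXiv version of \cite{Sla19}, the factor in Part 2 is printed as $m_n^{-2}$. This is a misprint: the proof there uses $m_n^2$, and with $m_n^{-2}$ the limit would be zero.
\end{rem}

\begin{rem}
The same version bounds the Lyapunov ratio of order $2+p$ by $O\big(\gamma_n^{p/2}m_n^{3(2+p)/4}\big)$. When $a\ge2\alpha/3$, this bound diverges for every $p>0$. The loss comes from bounding $Z_n(x)$ by $O(m_n)$. With \eqref{eq:sup}, the whole range $a\in(0,1)$ is covered.
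\end{rem}

\section{Conclusion}\label{sec:concl}

The two parts of Theorem~\ref{theo:1} are instances of one limit, \eqref{eq:limit} below, and Part 2 is the case of zero variance. The proof also explains the constants and the hypotheses. The factor $C_3\psi(x)$ is the squared $L^2$ norm of the limiting kernel $2\varphi_1-\varphi_2$. Assumption $(A4)$ says that the normalized recursion contracts at a rate proportional to $\gamma_n$. Finally, the argument needs less than was assumed: $(A1)$ can be replaced by the requirement that $f$ be bounded and four times differentiable at $x$, and the ranges of $\alpha$ and $a$ in $(A2)$ and $(A3)$ are used only through $0<a<2\alpha$.

\appendix
\section{Proofs}\label{sec:proofs}

We begin with the contraction argument, which is a variant of that of \cite{Fab68}.

\begin{lem}\label{lem:1}
Let $V_1,\varepsilon_2,\varepsilon_3,\ldots$ be independent bounded random variables, and let
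\[
V_n=(1-\delta_n)V_{n-1}+\varepsilon_n\qquad(n\ge2),
\]
where the real numbers $\delta_n$ are eventually positive, $\delta_n\to0$ and $\sum_n\delta_n=\infty$. If
\[
\E[\varepsilon_n]/\delta_n\to\mu\in\R,\qquad \E[\varepsilon_n^2]/\delta_n\to2v\in[0,\infty),\qquad \|\varepsilon_n\|_\infty\to0,
\]
then $V_n\stackrel{\mathcal D}{\longrightarrow}\mathcal N(\mu,v)$.
\end{lem}

\begin{proof}
Let $\Phi_n(t)=\E[e^{itV_n}]$, $\chi_n(t)=\E[e^{it\varepsilon_n}]$ and $G(t)=e^{i\mu t-vt^2/2}$. Fix $\tau>0$ and put
\[
d_n=\sup_{0<|t|\le\tau}\frac{|\Phi_n(t)-G(t)|}{|t|}.
\]
This is finite, because $\Phi_n$ and $G$ are Lipschitz and agree at $0$. Write $s=(1-\delta_n)t$. Since $\E|\varepsilon_n|^3\le\|\varepsilon_n\|_\infty\E[\varepsilon_n^2]=o(\delta_n)$, Taylor's formula shows that $\chi_n(t)$ and $G(t)/G(s)$ are both of the form
\[
1+\delta_n(i\mu t-vt^2)+|t|\,o(\delta_n),\qquad\text{uniformly for }|t|\le\tau.
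\]
By independence $\Phi_n(t)=\Phi_{n-1}(s)\chi_n(t)$, so
\[
\Phi_n(t)-G(t)=\chi_n(t)\left[\Phi_{n-1}(s)-G(s)\right]+G(s)\left[\chi_n(t)-G(t)/G(s)\right].
\]
As $|\chi_n|\le1$, $|G|\le1$ and eventually $0<\delta_n<1$, we obtain
\[
d_n\le(1-\delta_n)d_{n-1}+o(\delta_n).
\]
Given $\eta>0$, we therefore have $d_n-\eta\le(1-\delta_n)(d_{n-1}-\eta)$ for all large $n$. Iterating and using $\sum_n\delta_n=\infty$ gives $\limsup d_n\le\eta$. Thus $d_n\to0$ for every $\tau$, and L\'evy's continuity theorem applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:1}}

When its argument crosses a grid point $t=j/m\in(0,1)$ from left to right, $K_m$ is multiplied by
\[
\frac{b_j(m-1,x)}{b_{j-1}(m-1,x)}=\frac{x(1-t)}{t(1-x)}=e^{-h(t)},\qquad\text{where }h(t)=\int_x^t\frac{ds}{s(1-s)}.
\]
Suppose that $y=x+m^{-1/2}u\in(0,1]$, and let $J$ be the set of grid points in $[\min(x,y),\max(x,y))$. Since $h(t)$ has the sign of $t-x$,
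\[
\frac{g_m(u)}{g_m(0)}=\exp\Big(-\sum_{t\in J}|h(t)|\Big).
\]
The function $|t-x|$ is monotone between $x$ and $y$, so its sum over $J$ differs from $m$ times its integral by at most its maximum:
\[
\Big|\sum_{t\in J}|t-x|-\frac{u^2}2\Big|\le|y-x|\le1.
\]
We always have $|h(t)|\ge4|t-x|$. For fixed $u$ and $m\to\infty$ we have $y\to x$, so $|h(t)|=(\sigma^{-2}+o(1))|t-x|$ uniformly on $J$. Hence
\[
\frac{g_m(u)}{g_m(0)}\le e^{4-2u^2}\qquad\text{and}\qquad\frac{g_m(u)}{g_m(0)}\to e^{-u^2/(2\sigma^2)}.
\]
The inequality also holds when $y\notin(0,1]$, since then $g_m(u)=0$. As $\int g_m=1$, dominated convergence gives $1/g_m(0)\to\sigma\sqrt{2\pi}$, and both assertions follow.\qed

\subsection{Proof of Proposition~\ref{prop:2}}

By Proposition~\ref{prop:1}, the functions
\[
\ell_m(u)=m^{-1/2}L_m\left(x+m^{-1/2}u\right)=2g_m(u)-2^{-1/2}g_{m/2}\big(2^{-1/2}u\big)
\]
satisfy $|\ell_m(u)|\le3Ce^{-u^2}$ and tend pointwise to $2\varphi_1-\varphi_2$. The bound gives \eqref{eq:sup}. Dominated convergence gives
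\[
m^{-1/2}\,\E\left[L_m(X_1)^2\right]=\int\ell_m(u)^2f\left(x+m^{-1/2}u\right)du\to f(x)\int(2\varphi_1-\varphi_2)^2.
\]
Since $\int\varphi_j\varphi_k=\psi(x)\sqrt{2/(j+k)}$, the last integral is $\big(4-4\sqrt{2/3}+1/\sqrt2\big)\psi(x)=C_3\psi(x)$. This proves \eqref{eq:second}.

For the mean, note that $K_m$ is the density of $(B+U)/m$, where $B$ is binomial with parameters $(m-1,x)$ and $U$ is an independent uniform variable on $(0,1]$. Thus
\[
\E[K_m(X_1)]=\int K_mf=\E[f(x+D)],\qquad\text{where }mD=\big(B-(m-1)x\big)+(U-x).
\]
The first summand has first three moments $0$, $(m-1)\sigma^2$ and $(m-1)\sigma^2(1-2x)$. The second is bounded, with first two moments $\frac12-x$ and $\frac13-\sigma^2$. Therefore
\[
\E[D]=\frac{1-2x}{2m},\qquad
\E[D^2]=\frac{\sigma^2}m+\frac{1-6\sigma^2}{3m^2},\qquad
\E[D^3]=\frac{5\sigma^2(1-2x)}{2m^2}+O(m^{-3}).
\]
By Taylor's formula, $f(y)=\sum_{j=0}^3f^{(j)}(x)(y-x)^j/j!+(y-x)^4R(y)$ on $[0,1]$, where $R$ is bounded, continuous at $x$, and $R(x)=f^{(4)}(x)/24$. Since $m^{1/2}D$ has density $g_m$, Proposition~\ref{prop:1} and dominated convergence give
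\[
m^2\,\E\left[D^4R(x+D)\right]=\int u^4R\left(x+m^{-1/2}u\right)g_m(u)\,du\to3\sigma^4R(x)=\frac18\sigma^4f^{(4)}(x).
\]
Collecting terms,
\[
\E[K_m(X_1)]=f(x)+\frac{\Delta_1(x)}m+\frac{\Delta_2(x)}{m^2}+o(m^{-2}).
\]
In $L_m=2K_m-K_{m/2}$, the terms of order $m^{-1}$ cancel and $\Delta_2(x)m^{-2}$ receives the coefficient $2-4=-2$. This proves \eqref{eq:mean}.\qed

\subsection{Proof of Theorem~\ref{theo:1}}

Let $r_n=\gamma_n^{-1/2}m_n^{-1/4}$ in Part 1 and $r_n=m_n^2$ in Part 2. Then
\[
r_nm_n^{-2}\to p,\qquad r_n^2\gamma_nm_n^{1/2}\to q,
\]
with $(p,q)=(c,1)$ in Part 1 and $(p,q)=(1,0)$ in Part 2. The two normalizations have indices $(2\alpha-a)/4$ and $2a$. In each part the chosen one is at most a constant times the other, so $(r_n)\in\GS(\rho)$ by \eqref{eq:gs}.

By \eqref{eq:rec}, the normalized error $V_n=r_n(f_n(x)-f(x))$ satisfies $V_n=(1-\delta_n)V_{n-1}+\varepsilon_n$, where
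\[
\varepsilon_n=r_n\gamma_n\left(Z_n(x)-f(x)\right),\qquad
\delta_n=1-(1-\gamma_n)\frac{r_n}{r_{n-1}}=\left(1-\rho\xi+o(1)\right)\gamma_n.
\]
The last equality uses \eqref{eq:gs} and $\gamma_n\to0$. Assumption $(A4)$ gives $1-\rho\xi>0$ and $\sum_n\gamma_n=\infty$, so $(\delta_n)$ is as in Lemma~\ref{lem:1}. The variables $V_1,\varepsilon_2,\varepsilon_3,\ldots$ are independent and bounded. Since $M_n\sim m_n\to\infty$, Proposition~\ref{prop:2} yields
\begin{align*}
\E[\varepsilon_n]/\gamma_n&=r_n\left(\E[Z_n(x)]-f(x)\right)\to-2p\,\Delta_2(x),\\
\E[\varepsilon_n^2]/\gamma_n&=r_n^2\gamma_n\left(\E[Z_n(x)^2]+O(1)\right)\to q\,C_3f(x)\psi(x),\\
\|\varepsilon_n\|_\infty^2&=O\left(r_n^2\gamma_n^2m_n\right)=O\big(\gamma_nm_n^{1/2}\big)\to0,
\end{align*}
where the last limit holds because $a<2\alpha$. Lemma~\ref{lem:1} now gives
\begin{equation}\label{eq:limit}
V_n\stackrel{\mathcal D}{\longrightarrow}\mathcal N\left(-\frac{2p\,\Delta_2(x)}{1-\rho\xi},\ \frac{q\,C_3f(x)\psi(x)}{2(1-\rho\xi)}\right).
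\end{equation}
In Part 1 we have $\rho=(2\alpha-a)/4$. If $c>0$, the two normalizations have the same index, so also $\rho=2a$. Hence \eqref{eq:limit} is the stated limit. In Part 2 we have $\rho=2a$ and $q=0$. The limit is then the constant $-2\Delta_2(x)/(1-2a\xi)$, so the convergence holds in probability.\qed

\end{document}
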